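\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\cok}{coker}
\DeclareMathOperator{\pdet}{pdet}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Sur}{Sur}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem*{thmcount}{Theorem \ref{thm:count}}
\newtheorem*{thmtorsion}{Theorem \ref{thm:torsion}}
\newtheorem*{thmfive}{Theorem \ref{thm:five}}
\newtheorem*{thmexact}{Theorem \ref{thm:exact}}

\title{Random chain complexes of free abelian groups}
\author{Claude}
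\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a chain complex of free abelian groups, of arbitrary fixed length and dimensions, chosen uniformly from those whose boundary matrices have norm at most $T$. As $T\to\infty$, we prove an asymptotic formula for the number of such complexes with any prescribed ranks of the boundary maps. This identifies the Betti numbers that occur in the limit. Conditionally on the Betti numbers, we find the joint limiting law of the torsion in all degrees. If $u=\max(\beta_i,\beta_{i+1})$ is positive, the torsion in $H_i$ has a finite-rank Cohen--Lenstra law with parameter $u$, independently of the other degrees. If $u=0$ and $d_{i+1}\neq0$, its order grows as a power of $T$, and we find the law of the exponent. In contrast with random complexes of real vector spaces, homology appears even when the dimensions do not force it. In particular, for all dimensions, with probability tending to one there is a zero map among any five consecutive boundary maps.
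\end{abstract}

\maketitle

\section{Introduction}

Two patterns recur in stochastic topology. The first is that Betti numbers tend to vanish unless something forces them not to, as happens for random $3$-manifolds \cite{DT06} and random simplicial complexes \cite{LM06}. The second is that torsion tends to follow the heuristics of Cohen and Lenstra \cite{CL84}. This is a theorem for cokernels of random matrices \cite{FW89,NW22,Woo19}, and it has been investigated experimentally for simplicial complexes \cite{KLNP20}.

The first pattern is already visible in linear algebra. Following work over finite fields \cite{CZ21,GP17}, Ababneh and Kahle \cite{AK26} took random real matrices and conditioned them to form a chain complex. For several families of dimensions they showed that total homology is almost surely as small as possible. Their paper ends by proposing the study of random complexes with integer matrices, where there can be torsion and both patterns can be tested at once.

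We carry this out for uniformly random complexes with large entries, for every length and all dimensions. We find that the Cohen--Lenstra pattern holds, with a parameter determined by two adjacent Betti numbers, and that the first pattern fails.

Fix a vector $\vec a=(a_0,\dots,a_n)$ of nonnegative integers. A \emph{random chain complex} is a complex
\[
0\leftarrow \Z^{a_0}\xleftarrow{d_1}\Z^{a_1}\xleftarrow{d_2}\cdots\xleftarrow{d_n}\Z^{a_n}\leftarrow0
\]
chosen uniformly from those with $\|d_i\|\le T$ for every $i$. The norms are arbitrary but fixed. For the maximum norm, this means taking independent uniform entries in $\Z\cap[-T,T]$ and conditioning on $d_id_{i+1}=0$ for all $i$. Throughout, $\vec a$ is fixed and $T\to\infty$, and \emph{with high probability} means with probability tending to one.

Write $r_i=\rk d_i$, with $r_i=0$ for $i\notin\{1,\dots,n\}$. The Betti numbers are $\beta_j=a_j-r_j-r_{j+1}$, and they determine $\vec r=(r_1,\dots,r_n)$. A vector $\vec r$ of nonnegative integers is \emph{feasible} if all $\beta_j\ge0$. For $1\le i\le n$ put
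\[
u_i=\max(\beta_{i-1},\beta_i).
\]
Define two disjoint sets of indices
\[
I=\{i\mid r_i>0,\ \beta_{i-1}=\beta_i>0\},\qquad
W=\{j\mid r_jr_{j+1}>0,\ u_j=u_{j+1}=0\},
\]
and two exponents
\[
E(\vec r)=\sum_{i=1}^n r_i(r_i+u_i),\qquad L(\vec r)=|I|+|W|.
\]
Let $N_{\vec r}(T)$ be the number of complexes with rank vector $\vec r$ and all $\|d_i\|\le T$. Our first result counts the integer points on every rank stratum of every variety of complexes.

\begin{thmcount}
For every $\vec a$ and every feasible $\vec r$ there is a constant $c>0$, depending also on the norms, such that
\[
N_{\vec r}(T)\sim c\,T^{E(\vec r)}(\log T)^{L(\vec r)}.
\]
\end{thmcount}

Call a feasible $\vec r$ \emph{dominant} if it maximizes $E$ and, subject to this, maximizes $L$. By Theorem \ref{thm:count}, the rank vector of a random chain complex has a limiting distribution, and its support is exactly the set of dominant vectors.

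Next we describe the torsion. For $u\ge1$, define a probability measure on isomorphism classes of finite abelian groups by
\[
\mu_{r,u}(G)=\frac{|\Sur(\Z^r,G)|}{|G|^r}\cdot\frac{1}{|G|^u\,|\Aut G|}\prod_{j=1}^r\zeta(u+j)^{-1}.
\]
The first factor tends to $1$ as $r\to\infty$. So $\mu_{r,u}$ tends to the Cohen--Lenstra measure with parameter $u$, which is proportional to $1/(|G|^u|\Aut G|)$. Let $G_i$ be the torsion subgroup of $H_{i-1}$, for $1\le i\le n$. (The group $H_n$ is free.) Finally, with the convention that $v_j=0$ for $j\notin W$, define the polytope
\[
\Pi_W=\{v\in\R_{\ge0}^W\mid v_{i-1}+v_i\le r_i\text{ for }1\le i\le n\}.
\]

\begin{thmtorsion}
Fix an integer $k\ge1$, and condition a random chain complex on any feasible rank vector $\vec r$. The following limits in distribution hold jointly, and the $n$ limiting groups and the limiting vector are independent.
\begin{enumerate}
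\item If $u_i>0$, then $G_i$ converges to a group with law $\mu_{r_i,u_i}$.
\item If $u_i=0$, then $G_i/kG_i$ converges to the cokernel of a uniform $r_i\times r_i$ matrix over $\Z/k\Z$.
\item The vector $(\log|G_i|/\log T)_{i:\,u_i=0}$ converges to $(r_i-v_{i-1}-v_i)_{i:\,u_i=0}$, where $v$ is uniform in $\Pi_W$.
\end{enumerate}
\end{thmtorsion}

Thus when $d_i\ne0$, the torsion in $H_{i-1}$ is large precisely when $\beta_{i-1}$ and $\beta_i$ both vanish.

For example, let $\vec a=(m,2m+u,m)$ with $m,u\ge1$. We will see that the Betti numbers are $(0,u,0)$ with high probability. If $T\to\infty$ and then $m\to\infty$, the group $H_0$ and the torsion of $H_1$ become two independent Cohen--Lenstra groups with parameter $u$. Without the condition $d_1d_2=0$, the cokernel of $d_1$ would be trivial in this limit.

Over $\R$, the ranks maximize the dimension of the stratum, which is strictly increasing in each $r_i$ \cite[Lemma 2.3]{AK26}. The exponent $E$ is not monotone, and as a result random integer complexes break into short pieces.

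\begin{thmfive}
For every $\vec a$, with high probability at least one of any five consecutive boundary maps is zero. The statement is false with four in place of five.
\end{thmfive}

\begin{thmexact}
Unless $\vec a$ is a concatenation of blocks of the forms $(0)$, $(m,m)$ and $(m,2m,m)$, where $m$ may vary from block to block, with high probability some Betti number is positive.
\end{thmexact}

For instance, a random real complex with $\vec a=(1,3,3,1)$ is almost surely exact \cite[Theorem 3.3]{AK26}, while a random integer complex with these dimensions has infinite homology with high probability.

We also list the dominant rank vectors for complexes of length $2$ (Theorem \ref{thm:length2}) and for complexes with equal dimensions (Theorem \ref{thm:equal}). For equal dimensions and even length, the Betti numbers of a real complex are spread evenly over the even degrees \cite[Theorem 4.3]{AK26}. Those of an integer complex concentrate in at most two degrees.

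\subsection*{Earlier work}
For $n=1$ and the Euclidean norm, Theorem \ref{thm:count} is Katznelson's count of integer matrices of fixed rank \cite{Kat93,Kat94}; see \cite{GSVV25} for number fields and other test functions. For $\vec a=(m,m,m)$, an asymptotic formula for the number of solutions of $d_1d_2=0$ was recently proved by Browning, Kalinin, Ostafe, Schindler and Wurzinger \cite[Theorem 1.5]{BKOSW26}. For a single matrix of full rank, the distribution of the cokernel is described by Wang and Stanley \cite{WS17}. We know of no earlier result for arbitrary length, or on torsion for $n\ge2$.

Like \cite{Kat94} and \cite{BKOSW26}, we sort matrices by the primitive lattices that they span. Such lattices were counted by Schmidt \cite{Sch68}. We treat them by the method of Duke--Rudnick--Sarnak \cite{DRS93} and Eskin--McMullen \cite{EM93}. Our Lemma \ref{lem:equi} is a variant of known results on rational flags, due to Mohammadi and Salehi Golsefidy \cite{MS14}, Horesh and Karasik \cite{HK22}, and Huang and de Saxc\'e \cite{HS25}. The new problem is that a complex has a flag in every degree, and the boundary maps couple their heights. Some of these heights stay bounded, some are as large as possible, and the rest range over a polytope of dimension $L$. This is worked out in Section \ref{sec:count}.

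\section{The model}

In this section we describe a chain complex in terms of lattices and square matrices.

\subsection{Subgroups of finite index}

For a finite abelian group $G$, the number of subgroups of $\Z^r$ with quotient isomorphic to $G$ is
\[
\sigma_r(G)=|\Sur(\Z^r,G)|/|\Aut G|.
\]
By Hermite normal form, the number of subgroups of index $k$ is
\[
\tau_r(k)=\sum_{k_1\cdots k_r=k}k_1^{r-1}k_2^{r-2}\cdots k_r^0 .
\]
Hence $\sum_G\sigma_r(G)|G|^{-r-u}=\zeta(u+1)\cdots\zeta(u+r)$ for $u\ge1$. So $\mu_{r,u}$ is the probability measure proportional to $\sigma_r(G)|G|^{-r-u}$. Summing over $k_1$ first, we also get
\begin{equation}\label{eq:hermite}
\sum_{k\le Y}\tau_r(k)k^{1-r}\le\zeta(2)\cdots\zeta(r)\,Y\qquad(r\ge1,\ Y>0).
\end{equation}

\subsection{The lattices of a chain complex}

A \emph{lattice} is a discrete subgroup $\Lambda\subset\R^a$ of any rank. Its covolume in its span is $\det\Lambda$, with $\det\{0\}=1$. It is \emph{primitive} if $\Lambda=\Z^a\cap\R\Lambda$, and in that case $\det\Lambda\ge1$. Its \emph{shape} is the isometry class of its rescaling to determinant one. Shapes of rank $r$ carry the probability measure induced by Haar measure on $\SL_r(\R)/\SL_r(\Z)$.

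Let $B\subset\R^a$ and $U\subset\R^{a'}$ be lattices of the same rank $r\ge1$. We always write $Q$ and $P$ for matrices whose columns are bases of $B$ and $U$, and we set
\[
B\otimes U=\{QMP^\top\mid M\in\Z^{r\times r}\}.
\]
Let $|d|$ be the Euclidean norm of a matrix $d$, and let $\pdet d$ be the product of its nonzero singular values. For nonsingular $M$ we have
\begin{equation}\label{eq:pdet}
|\det M|\det B\det U=\pdet(QMP^\top)\le|QMP^\top|^r.
\end{equation}

Given a complex, let $U_j$ and $B_j$ be the primitive lattices in $\Z^{a_j}$ that span the row space of $d_j$ and the column space of $d_{j+1}$. In particular $U_0=B_n=\{0\}$.

\begin{prop}\label{prop:param}
Complexes with rank vector $\vec r$ correspond bijectively to the following data: for each $0\le j\le n$, a pair of orthogonal primitive lattices $U_j,B_j\subset\Z^{a_j}$ of ranks $r_j,r_{j+1}$; and for each $i$ with $r_i>0$, an element $d_i=QM_iP^\top$ of $B_{i-1}\otimes U_i$ with $\det M_i\ne0$. Moreover $G_i\cong\cok M_i$.
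\end{prop}

\begin{proof}
The equation $d_jd_{j+1}=0$ says that $U_j\perp B_j$. A basis matrix of a primitive lattice has an integer left inverse. So $QMP^\top$ is integral exactly when $M$ is, which gives the bijection, and $P^\top$ maps onto $\Z^{r_i}$. Since $\ker d_{i-1}/B_{i-1}$ is torsion-free, we get $G_i=B_{i-1}/\operatorname{im}d_i\cong\cok M_i$.
\end{proof}

A very skew lattice $B\otimes U$ can have many more small elements than its determinant suggests. The next lemma shows that averaging over just one of the two shapes removes this effect. Let $\theta(B,U;R,\epsilon)$ be the number of $d\in B\otimes U$ of rank $r$ with $|d|\le R$ and $\pdet d\le\epsilon$. By \eqref{eq:pdet}, the last condition is automatic when $\epsilon=R^r$. For given $R$ and $\epsilon$, this number depends only on the two shapes and on $s=-\log(\det B\det U)$.

\begin{lemma}\label{lem:mean}
Fix $s$ and one of the two shapes. The average of $\theta(B,U;R,\epsilon)$ over the other shape is at most $C\epsilon e^{rs}$, where $C$ depends only on $r$ and $R$.
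\end{lemma}

\begin{proof}
By symmetry we may average over the shape of $B$. Take $P\in\SL_r(\R)$ and $Q=e^{-s/r}g$, with $g\in\SL_r(\R)/\SL_r(\Z)$. By \eqref{eq:pdet}, only matrices $M$ with $k=|\det M|\le\epsilon e^s$ are counted. For each $k$ these form $2\tau_r(k)$ orbits under left multiplication by $\SL_r(\Z)$. By unfolding and right invariance of Haar measure, each orbit contributes
\[
\vol\{g\in\SL_r(\R)\mid |g|\le R(e^s/k)^{1/r}\}
\]
to the average. The ball of radius $Y$ in $\SL_r(\R)$ has Haar measure $O(Y^{r(r-1)})$; see \cite{DRS93}. So each orbit contributes $O((e^s/k)^{r-1})$, and the lemma follows from \eqref{eq:hermite}.
\end{proof}

\section{Orthogonal pairs of lattices}\label{sec:pairs}

In this section we study the pair $(U_j,B_j)$ in a single degree.

\subsection{The space of pairs}

Fix integers $p,q,\beta\ge0$ with $p+q\ge1$, and put $a=p+q+\beta$. Let $\F$ be the space of pairs $(U,B)$ of orthogonal lattices in $\R^a$ of ranks $p$ and $q$. When $\beta=0$ we also require $\det U=\det B$. The \emph{height} of a pair is
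\[
\xi=(x,y)=(\log\det U,\log\det B).
\]
It ranges over the subspace $V\subset\R^2$ on which $x=0$ if $p=0$, $y=0$ if $q=0$, and $x=y$ if $\beta=0$. For $\xi\in V$ define
\begin{align*}
\rho(\xi)&=(p+\beta)x+(q+\beta)y,\\
D_\xi(U,B)&=(e^{-x/p}U,\ e^{-y/q}B),\\
b_\xi&=\diag\bigl(e^{y/q}\Id_q,\ e^{(x-y)/\beta}\Id_\beta,\ e^{-x/p}\Id_p\bigr)\in\SL_a(\R).
\end{align*}
Here zero lattices are left alone and empty blocks are omitted.

The group $\SL_a(\R)$ acts transitively on $\F$ by $g(U,B)=(g^{-\top}U,gB)$, and this action commutes with the dilations $D_\xi$. Let $o\in\F$ be the pair in which $B$ is generated by the first $q$ standard basis vectors and $U$ by the last $p$. Then $D_\xi^{-1}o=b_\xi o$.

Put $\Gamma=\SL_a(\Z)$ and $X=\SL_a(\R)/\Gamma$, with Haar probability measure $dg$. The orbit $\Gamma o$ is the set of all orthogonal pairs of primitive lattices of ranks $p$ and $q$. To see this, choose a basis of $\Z^a$ adapted to the flag $B\subset\Z^a\cap U^\perp$. Let $\nu$ be counting measure on $\Gamma o$.

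The stabilizer $S$ of $o$ consists of the block upper triangular matrices in $\SL_a(\R)$, with blocks of sizes $q,\beta,p$, whose first and last diagonal blocks lie in $\GL_q(\Z)$ and $\GL_p(\Z)$. Its identity component is $S^\circ=\SL_\beta(\R)\ltimes\N$, where $\N$ is the block unipotent group, and $S=S^\circ(S\cap\Gamma)$. So $S\Gamma/\Gamma=S^\circ\Gamma/\Gamma$ carries an $S$-invariant probability measure $\lambda_S$. By unfolding, there is an invariant measure $\omega$ on $\F$ such that
\begin{equation}\label{eq:unfold}
\int_X\varphi(g\Gamma)\int_\F h(gF)\,d\nu(F)\,dg
=\int_\F h(go)\Bigl(\int_X\varphi\,d(g\lambda_S)\Bigr)d\omega(go)
\end{equation}
for all nonnegative Borel functions $\varphi$ and $h$.

Conjugation by $b_\xi$ multiplies Haar measure on $\N$ by $e^{\rho(\xi)}$. Write elements of $\SL_a(\R)$ as $\kappa\diag(g_1,g_2,g_3)b_\xi g_4$, with $\kappa$ orthogonal, $\det g_1=\det g_2=\det g_3=1$, and $g_4\in\N$. In these coordinates Haar measure is $e^{\rho(\xi)}$ times the product of the Haar measures of the factors \cite[\S VIII.4]{Kna02}. It follows that the image of $\omega$ under the map recording the height and the two shapes is a constant multiple of
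\begin{equation}\label{eq:iwasawa}
e^{\rho(\xi)}\,d\xi\;d(\text{shape of }U)\;d(\text{shape of }B).
\end{equation}
By uniqueness of the invariant measure, $(D_\xi)_*\omega=e^{\rho(\xi)}\omega$.

\subsection{An upper bound and a limit}

The following is the packing argument familiar from Godement's proof of the convergence of Eisenstein series.

\begin{lemma}\label{lem:pack}
Let $\Omega$ be a compact neighborhood of the identity in $\SL_a(\R)$. If $h,h^*\ge0$ are Borel functions with $h(F)\le h^*(gF)$ for all $F\in\F$ and $g\in\Omega$, then
\[
\int h\,d\nu\le C_\Omega\int h^*\,d\omega.
\]
The same holds on a finite product of such spaces, with the product group acting.
\end{lemma}

\begin{proof}
Apply \eqref{eq:unfold} to $h^*$ with $\varphi=1$, and restrict the outer integral on the left to the image of $\Omega$. For a product, apply \eqref{eq:unfold} in each factor.
\end{proof}

Recall that measures converge \emph{vaguely} if the integrals of all continuous compactly supported functions converge.

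\begin{lemma}\label{lem:equi}
Let $\xi=(x,y)\in V$ with $x,y\ge0$. As $t\to\infty$, the measures
\[
\nu^t=e^{-t\rho(\xi)}(D_{t\xi})_*\nu
\]
converge vaguely to a measure $\nu^\infty$. This measure depends only on which of $x,y$ are positive, and its support contains $o$. If $\beta>0$ and $x>0$, then for every finite abelian group $G$ and every Borel function $h\ge0$,
\begin{equation}\label{eq:hecke}
\int\sum_{\substack{U'\subset U\\ U/U'\cong G}}h(U',B)\,d\nu^\infty(U,B)
=\frac{\sigma_p(G)}{|G|^{p+\beta}}\int h\,d\nu^\infty.
\end{equation}
If $\beta>0$ and $y>0$, the same holds for sublattices of $B$, with $q$ in place of $p$.
\end{lemma}

\begin{proof}
The statement is symmetric in $U$ and $B$, and it is trivial for $\xi=0$. So assume that $x\ge y$ and $x>0$. In particular $p>0$.

\smallskip
{\bf Case 1}: $q=0$ or $y>0$. We show that $\nu^\infty=\omega$.

We first claim that $b_{t\xi}\lambda_S$ converges to Haar measure on $X$. For $0<l<a$, let $\N_l$ be the block upper unipotent group with blocks of sizes $l$ and $a-l$, and let $\lambda_l$ be the invariant probability measure on $\N_l\Gamma/\Gamma$. Put $c_s=\diag(e^{s/l}\Id_l,e^{-s/(a-l)}\Id_{a-l})$. We use the equidistribution of expanding horospheres \cite[\S2.2]{KM96}, which says that $c_s\lambda_l$ converges weakly to Haar measure as $s\to\infty$.

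An element $g$ of $\SL_l(\R)\times\SL_{a-l}(\R)$ commutes with $c_s$. So $c_sg\lambda_l$ also converges to Haar measure, uniformly for $g$ in compact sets. The measure $g\lambda_l$ depends only on the class of $g$ modulo $\SL_l(\Z)\times\SL_{a-l}(\Z)$. Therefore
\begin{equation}\label{eq:horo}
c_s\int g\lambda_l\,d\pi(g)\longrightarrow\text{Haar measure}\qquad(s\to\infty),
\end{equation}
uniformly for $\pi$ in any tight family of probability measures on this quotient.

If $q=0$ or $\beta=0$, take $l=a-p$. Then $b_{t\xi}=c_{tx}$ and $\lambda_S=\int g\lambda_l\,d\pi(g)$ for a fixed $\pi$, so the claim follows from \eqref{eq:horo}. If $q,\beta>0$, take $l=q$. Let primes denote the objects attached to the parameters $(p,0,\beta)$, placed in the lower right block $\SL_{p+\beta}(\R)$. Then
\[
b_{t\xi}=c_{ty}\,b'_{(tx',0)},\qquad x'=x-\frac{py}{p+\beta}>0,\qquad
\lambda_S=\int g\lambda_q\,d\lambda_{S'}(g).
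\]
By the case just treated, the measures $b'_{(tx',0)}\lambda_{S'}$ with $t\ge0$ converge to a probability measure, so they are tight. Since $y>0$, the claim again follows from \eqref{eq:horo}.

Now let $h,\varphi\ge0$ be continuous and compactly supported, and apply \eqref{eq:unfold} to $e^{-t\rho(\xi)}h\circ D_{t\xi}$. By the claim and dominated convergence,
\begin{align*}
\int_X\varphi(g\Gamma)\int h(gF)\,d\nu^t(F)\,dg
&=\int h(go)\Bigl(\int\varphi\,d(gb_{t\xi}\lambda_S)\Bigr)d\omega(go)\\
&\longrightarrow\int h\,d\omega\int\varphi\,dg.
\end{align*}
Let $\Omega$ be a small compact symmetric neighborhood of the identity, and let $\varphi$ be a probability density supported in its image. Apply the last limit to $h^+(F)=\max_{g\in\Omega}h(gF)$ and $h^-(F)=\min_{g\in\Omega}h(gF)$. It shows that every limit point of $\int h\,d\nu^t$ lies between $\int h^-d\omega$ and $\int h^+d\omega$. Shrinking $\Omega$ gives $\nu^t\to\omega$.

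Suppose that $\beta>0$. With $\nu^\infty=\omega$, the left side of \eqref{eq:hecke} defines an invariant measure on $\F$. There are $\sigma_p(G)$ choices of $U'$, and passing from $U$ to $U'$ adds $\log|G|$ to the first coordinate of the height. By \eqref{eq:iwasawa}, the image of this measure in $V$ is $\sigma_p(G)|G|^{-p-\beta}$ times the image of $\omega$. Uniqueness of the invariant measure gives \eqref{eq:hecke}. The argument for $B$ is the same.

\smallskip
{\bf Case 2}: $q>0$ and $y=0$. Then $\beta>0$, the dilation does not move $B$, and $\rho(\xi)=(p+\beta)x$. Only finitely many primitive $B$ occur in a given compact subset of $\F$. For each of them, $U$ runs over the primitive sublattices of rank $p$ in $\Z^a\cap B^\perp$. Identify this lattice with $\Z^{p+\beta}$ by a linear map. Such a map commutes with dilations and with passing to sublattices. Case 1 for the parameters $(p,0,\beta)$ now gives
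\[
\nu^\infty=\sum_{B\text{ primitive}}\omega_B\otimes\delta_B,
\]
where $\omega_B$ is a measure of full support on the lattices of rank $p$ in $B^\perp$. Each $\omega_B$ is independent of $x$ and satisfies \eqref{eq:hecke}.
\end{proof}

\section{Counting complexes and their torsion}\label{sec:count}

In this section we prove Theorems \ref{thm:count} and \ref{thm:torsion}. If $r_i=0$, the set of complexes being counted is the product of the corresponding sets for $(a_0,\dots,a_{i-1})$ and $(a_i,\dots,a_n)$. The exponents $E$ and $L$ add, the polytopes $\Pi_W$ multiply, and $G_i$ is trivial. Both theorems are trivial for $n=0$. So throughout this section we assume that $n\ge1$ and that all $r_i\ge1$.

Let $\F_j$ be the space of Section \ref{sec:pairs} with $(p,q,\beta)=(r_j,r_{j+1},\beta_j)$, and write $(x_j,y_j)$ for the height on it. From now on $\F$, $V$, $o$, $\nu$, $\omega$ and $D_\xi$ denote the products over $0\le j\le n$, and $\rho$ denotes the sum. Put $t=\log T$, and assume $t\ge1$.

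\subsection{Coordinates on the space of heights}

For $1\le i\le n$ define
\[
s_i=r_it-y_{i-1}-x_i.
\]
By Proposition \ref{prop:param} and \eqref{eq:pdet}, every complex satisfies
\begin{equation}\label{eq:order}
|G_i|=e^{s_i}\pdet(d_i/T).
\end{equation}
Since $x_0=y_n=0$, we have $\rho(\xi)=\sum_i\bigl((r_i+\beta_i)x_i+(r_i+\beta_{i-1})y_{i-1}\bigr)$. This gives the identity on which the count rests:
\begin{equation}\label{eq:key}
\rho(\xi)+\sum_{i=1}^nr_is_i=Et-\Delta,
\end{equation}
where
\[
\Delta=\sum_{i=1}^n\bigl(u_is_i+(u_i-\beta_i)x_i+(u_i-\beta_{i-1})y_{i-1}\bigr).
\]

The functions $x_i$ and $y_{i-1}$, for $1\le i\le n$, are coordinates on $V$ once we identify $x_j$ with $y_j$ whenever $\beta_j=0$. (This discards $y_0$ if $\beta_0=0$ and $x_n$ if $\beta_n=0$.) For each $i$ with $u_i>0$, define the \emph{leading coordinate} of $d_i$ to be $x_i$ if $\beta_i>\beta_{i-1}$, and $y_{i-1}$ otherwise. It belongs to a degree with Betti number $u_i>0$. So it is not identified with another coordinate, and it occurs in no $s_l$ with $l\ne i$.

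Replace the leading coordinate of $d_i$ by $s_i$, for each $i$ with $u_i>0$. This is an affine change of coordinates whose linear part has determinant $\pm1$ and does not depend on $t$. Split the new coordinates into
\[
w=(x_i)_{i\in I\cup W}\in\R^L
\]
and the vector $z$ of all the others. The coordinates of $z$ are of three kinds:
\begin{itemize}
\item $s_i$ with $u_i>0$, which has coefficient $u_i$ in $\Delta$;
\item the nonleading one of $x_i,y_{i-1}$ when $\beta_{i-1}$ and $\beta_i$ are positive and distinct, which has coefficient $|\beta_i-\beta_{i-1}|$;
\item $x_j=y_j$ with $0<j<n$, $\beta_j=0$ and $j\notin W$, which has coefficient $u_j+u_{j+1}>0$.
\end{itemize}
The leading coordinates and the coordinates of $w$ have coefficient zero in the displayed formula for $\Delta$. So \emph{$\Delta$ is a linear form in $z$ alone, and all its coefficients are positive}.

For $v\in\R^L$, let $\xi(v)\in V$ be the point with $z=0$ and $w=v$ when $t=1$, and let $s_i(v)$ be the value of $s_i$ there. For general $t$, the point with $z=0$ and $w=tv$ is $t\xi(v)$. Explicitly, $\xi(v)$ has the following coordinates. For $i\in I$ we have $x_i=v_i$ and $y_{i-1}=r_i-v_i$. For every other $i$ with $u_i>0$, the leading coordinate is $r_i$. For $j\in W$ we have $x_j=y_j=v_j$. All remaining coordinates are zero.

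It follows that the coordinates of $\xi(v)$ and the numbers $s_i(v)$ are all nonnegative exactly when $v$ lies in the $L$-dimensional polytope
\[
\Pi=\prod_{i\in I}[0,r_i]\times\Pi_W.
\]
We have $s_i(v)=0$ if $u_i>0$, and $s_i(v)=r_i-v_{i-1}-v_i$ if $u_i=0$. In the interior of $\Pi$ the latter numbers are positive. Also, the set of positive coordinates of $\xi(v)$ is the same for all interior $v$, and it contains every leading coordinate. When $L=0$ we regard $\Pi=\R^0$ as one interior point of volume one.

\subsection{A uniform upper bound}

Call a complex \emph{$K$-good} if $|z|\le K$, no shape of a lattice $U_i$ or $B_{i-1}$ has a nonzero vector shorter than $1/K$, and $\pdet(d_i/T)\ge1/K$ for all $i$.

\begin{lemma}\label{lem:upper}
Fix $R\ge1$. Let $\mathcal C_T(v)$ be the set of complexes with rank vector $\vec r$ such that $|w-tv|\le1$ and $|d_i|\le RT$ for all $i$.
\begin{enumerate}
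\item $\mathcal C_T(v)$ is empty for $v$ outside a bounded set that does not depend on $T$.
\item $|\mathcal C_T(v)|=O(T^E)$, uniformly in $v$.
\item For each $\delta>0$ there is a $K$, independent of $T$ and $v$, such that at most $\delta T^E$ members of $\mathcal C_T(v)$ are not $K$-good.
\end{enumerate}
\end{lemma}

\begin{proof}
All constants below are independent of $T$ and $v$. By primitivity and \eqref{eq:order}, a member of $\mathcal C_T(v)$ satisfies
\begin{equation}\label{eq:positive}
x_i\ge0,\qquad y_{i-1}\ge0,\qquad s_i\ge-r_i\log R.
\end{equation}
Hence $|w|=O(t)$, which proves (1). Also, every coordinate of $z$ is at least $-C$ for some constant $C\ge1$. So $|\mathcal C_T(v)|\le\int h\,d\nu$, where
\[
h=\mathbf 1\bigl[z\ge-C,\ |w-tv|\le C\bigr]\prod_{i=1}^n\theta(T^{-1}B_{i-1},U_i;R,R^{r_i}).
\]

An element $(g_0,\dots,g_n)$ acts on $B_{i-1}\otimes U_i$ by $d\mapsto g_{i-1}dg_i^{-1}$. If it lies in a fixed compact set, it changes heights by bounded amounts. It changes $|d|$, $\pdet d$ and the shortest vectors of shapes by bounded factors. So Lemma \ref{lem:pack} applies, with a function $h^*$ of the same form as $h$ but with larger $C$ and $R$.

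Compute $\int h^*d\omega$ using \eqref{eq:iwasawa}, integrating over the shapes first. Each shape occurs in only one factor $\theta$. By Lemma \ref{lem:mean} and \eqref{eq:key},
\[
|\mathcal C_T(v)|\ll\int_{z\ge-C',\ |w-tv|\le C'}e^{\rho(\xi)+\sum r_is_i}\,dz\,dw
\ll T^E\int_{z\ge-C'}e^{-\Delta(z)}\,dz.
\]
The last integral converges, because the coefficients of $\Delta$ are positive. This proves (2).

For (3), repeat the argument with each way of failing to be $K$-good included in $h$. The condition $|z|>K$ restricts the last integral to $|z|>K-O(1)$. The condition $\pdet(d_i/T)<1/K$ gains a factor $O(1/K)$ in Lemma \ref{lem:mean}. If one shape has a vector shorter than $1/K$, apply Lemma \ref{lem:mean} to the other shape in the same factor $\theta$. The bound is then multiplied by the measure of the set of shapes having a nonzero vector of length $O(1/K)$. In each case the bound is $T^E$ times a quantity that tends to zero as $K\to\infty$.
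\end{proof}

\subsection{The asymptotic formula}

We first count with weights. For each $i$, let $f_i\ge0$ be a continuous compactly supported function on the space of real $a_{i-1}\times a_i$ matrices of rank exactly $r_i$.

Fix $k\ge1$, and let $\phi_i$ be a function from isomorphism classes of finite abelian groups to $[0,1]$. If $u_i>0$, let $\bar\phi_i$ be its mean under $\mu_{r_i,u_i}$. If $u_i=0$, assume that $\phi_i(G)=\phi_i(G/kG)$, and let $\bar\phi_i$ be its mean on the cokernel of a uniform $r_i\times r_i$ matrix over $\Z/k\Z$. Let $\psi$ be a bounded continuous function on $\R^n$, and write $\gamma=(\log|G_i|/t)_{i=1}^n$ and $s(v)=(s_i(v))_{i=1}^n$.

\begin{prop}\label{prop:smooth}
There is a finite number $J(f)$, independent of $k$, $\psi$ and the $\phi_i$, such that
\[
\lim_{T\to\infty}\frac1{T^Et^L}\sum\psi(\gamma)\prod_{i=1}^nf_i(d_i/T)\phi_i(G_i)
=J(f)\prod_{i=1}^n\bar\phi_i\int_\Pi\psi(s(v))\,dv.
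\]
The sum is over all complexes with rank vector $\vec r$. Moreover $J(f)>0$ for some $f$.
\end{prop}

\begin{proof}
Choose $R\ge1$ so that each $f_i$ is supported in $|d|\le R$.

\smallskip
{\bf Step 1}: \emph{localization.} Let $\eta$ be a continuous probability density supported in the unit ball of $\R^L$, with $\eta(0)>0$. Insert $1=t^L\int\eta(w-tv)\,dv$ into the sum. The expression under the limit becomes $\int\Sigma^\psi_T(v)\,dv$, where
\[
\Sigma^\psi_T(v)=T^{-E}\sum\psi(\gamma)\,\eta(w-tv)\prod_if_i(d_i/T)\phi_i(G_i).
\]
Write $\Sigma_T$ for this function when $\psi=1$. By Lemma \ref{lem:upper}, the functions $\Sigma^\psi_T$ are uniformly bounded and vanish outside a fixed bounded set.

Fix $v$. A $K$-good member of $\mathcal C_T(v)$ has $\xi=t\xi(v)+O_K(1)$. So $\gamma=s(v)+O_K(1/t)$, by \eqref{eq:order}. With Lemma \ref{lem:upper}(3) this gives
\[
\Sigma_T^\psi(v)=\psi(s(v))\Sigma_T(v)+o(1).
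\]
If $v\notin\Pi$, then for large $T$ the relation $\xi=t\xi(v)+O_K(1)$ contradicts \eqref{eq:positive}. There are then no $K$-good members, and so $\Sigma_T(v)\to0$. By dominated convergence, it remains to prove that $\Sigma_T(v)\to J(f)\prod\bar\phi_i$ for $v$ in the interior of $\Pi$.

\smallskip
{\bf Step 2}: \emph{the limit.} Define a continuous function of two lattices of rank $r_i$ by
\[
\Theta_i(B,U)=\sum_{\det M\ne0}f_i(QMP^\top)\phi_i(\cok M).
\]
Put $\epsilon_i=T^{-s_i(v)/r_i}$ and $\nu^t=e^{-t\rho(\xi(v))}(D_{t\xi(v)})_*\nu$. By \eqref{eq:key} we have $T^{-E}=e^{-t\rho(\xi(v))}\prod\epsilon_i^{r_i^2}$. Proposition \ref{prop:param} therefore gives
\[
\Sigma_T(v)=\int_\F\Phi_T\,d\nu^t,\qquad
\Phi_T=\eta(w)\prod_{i=1}^n\epsilon_i^{r_i^2}\,\Theta_i(\epsilon_iB_{i-1},U_i).
\]
By Lemma \ref{lem:equi}, $\nu^t$ converges vaguely to a product measure $\nu^\infty$, which is the same for all interior $v$.

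If $u_i>0$ then $\epsilon_i=1$. If $u_i=0$ then $\epsilon_i\to0$, and on each residue class of $M$ modulo $k$ the $i$th factor of $\Phi_T$ is a Riemann sum. So $\Phi_T$ converges, uniformly on compact sets, to the continuous function
\[
\Phi=\eta(w)\prod_{u_i>0}\Theta_i(B_{i-1},U_i)\prod_{u_i=0}\bar\phi_i\int_{\R^{r_i\times r_i}}f_i(Q_{i-1}MP_i^\top)\,dM,
\]
where $Q_{i-1}$ and $P_i$ are basis matrices of $B_{i-1}$ and $U_i$.

By Mahler's criterion, $D_{t\xi(v)}$ carries the lattices of the $K$-good members of $\mathcal C_T(v)$ into a compact subset of $\F$ that does not depend on $T$. By Lemma \ref{lem:upper}, the measures $\Phi_T\nu^t$ therefore have bounded mass and are tight. They converge vaguely to $\Phi\nu^\infty$, so their masses converge:
\[
\Sigma_T(v)\longrightarrow\int\Phi\,d\nu^\infty<\infty.
\]
Define $J(f)$ to be this integral when all $\phi_i=1$. If each $f_i$ is positive at the matrix $Q_{i-1}P_i^\top$ formed from the base point $o$, then $\Phi(o)>0$. Since $o$ lies in the support of $\nu^\infty$, we then have $J(f)>0$.

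\smallskip
{\bf Step 3}: \emph{separating the torsion.} Let $u_i>0$, and suppose that the leading coordinate of $d_i$ is $x_i$. As $M$ runs over the nonsingular integer matrices, $PM^\top$ runs over all bases of all sublattices $U'\subset U$ of finite index. Moreover $U/U'\cong\cok M^\top\cong\cok M$. Thus
\[
\Theta_i(B,U)=\sum_G\phi_i(G)\sum_{\substack{U'\subset U\\ U/U'\cong G}}\Theta^0_i(B,U'),
\]
where
\[
\Theta^0_i(B,U)=\sum_{M\in\GL_{r_i}(\Z)}f_i(QMP^\top).
\]
No other factor of $\Phi$ depends on $U_i$, since $w$ contains no leading coordinate. The coordinate $x_i$ of $\xi(v)$ is positive and $\beta_i=u_i>0$, so \eqref{eq:hecke} applies on $\F_i$. It shows that $\int\Phi\,d\nu^\infty$ is unchanged if $\Theta_i$ is replaced by
\[
\Bigl(\sum_G\phi_i(G)\frac{\sigma_{r_i}(G)}{|G|^{r_i+u_i}}\Bigr)\Theta^0_i
=\bar\phi_i\,\zeta(u_i+1)\cdots\zeta(u_i+r_i)\,\Theta^0_i.
\]
If the leading coordinate is $y_{i-1}$, the same conclusion follows by using sublattices of $B_{i-1}$. Make this replacement for each $i$ with $u_i>0$ in turn, and compare with the case where all $\phi_i=1$. We obtain $\int\Phi\,d\nu^\infty=J(f)\prod\bar\phi_i$.
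\end{proof}

\begin{theorem}\label{thm:count}
For every $\vec a$ and every feasible $\vec r$ there is a constant $c>0$, depending also on the norms, such that
\[
N_{\vec r}(T)\sim c\,T^{E(\vec r)}(\log T)^{L(\vec r)}.
\]
\end{theorem}

\begin{proof}
Choose $R\ge1$ so that $\|d_i\|\le1$ implies $|d_i|\le R$. Integrating Lemma \ref{lem:upper} over $v$ gives $N_{\vec r}(T)=O(T^Et^L)$. It also shows that for each $\delta>0$ there is a $K$ such that all but $\delta T^Et^L$ of the complexes counted are $K$-good.

Call $f$ \emph{admissible} if each $f_i$ is at most $1$ and vanishes where $\|d\|>1$. Let $c$ be the supremum of $\vol(\Pi)J(f)$ over admissible $f$. By Proposition \ref{prop:smooth},
\[
c\le\liminf N_{\vec r}(T)/(T^Et^L)<\infty.
\]
Now let $0<\kappa<1$. The matrices of rank $r_i$ with $\|d\|\le\kappa$ and $\pdet d\ge1/K$ form a compact set. Choose an admissible $f$ such that each $f_i$ equals $1$ on this set. Then
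\[
N_{\vec r}(\kappa T)\le(c+\delta+o(1))T^Et^L.
\]
Letting $\delta\to0$ and $\kappa\to1$ gives $N_{\vec r}(T)/(T^Et^L)\to c$. Finally, a function $f$ with $J(f)>0$ shows that $N_{\vec r}(R'T)\gg T^Et^L$ for some fixed $R'$. So $c>0$.
\end{proof}

\begin{theorem}\label{thm:torsion}
Fix an integer $k\ge1$, and condition a random chain complex on any feasible rank vector $\vec r$. The following limits in distribution hold jointly, and the $n$ limiting groups and the limiting vector are independent.
\begin{enumerate}
\item If $u_i>0$, then $G_i$ converges to a group with law $\mu_{r_i,u_i}$.
\item If $u_i=0$, then $G_i/kG_i$ converges to the cokernel of a uniform $r_i\times r_i$ matrix over $\Z/k\Z$.
\item The vector $(\log|G_i|/\log T)_{i:\,u_i=0}$ converges to $(r_i-v_{i-1}-v_i)_{i:\,u_i=0}$, where $v$ is uniform in $\Pi_W$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $\delta>0$, choose an admissible $f$ with $\vol(\Pi)J(f)\ge(1-\delta)c$. The weight $\prod f_i(d_i/T)$ lies in $[0,1]$, and its conditional expectation is at least $1-\delta-o(1)$. So inserting this weight changes the conditional expectation of $\psi(\gamma)\prod\phi_i(G_i)$ by at most $(\delta+o(1))\sup|\psi|$. Apply Proposition \ref{prop:smooth} and let $\delta\to0$. This gives
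\[
\mathbb E\Bigl[\psi(\gamma)\prod_i\phi_i(G_i)\Bigm|\vec r\,\Bigr]
\longrightarrow\prod_i\bar\phi_i\cdot\frac1{\vol\Pi}\int_\Pi\psi(s(v))\,dv
\]
for all choices of $\psi$ and the $\phi_i$, which is the assertion.
\end{proof}

\section{Betti numbers of random complexes}

By Theorem \ref{thm:count}, finding the Betti numbers that occur in the limit is a finite optimization problem. Write $E=\sum e_i$, where
\begin{equation}\label{eq:terms}
e_i=r_i\bigl(r_i+\max(\beta_{i-1},\beta_i)\bigr)=r_i\max(a_{i-1}-r_{i-1},\ a_i-r_{i+1}),
\end{equation}
and put $e_i=0$ for $i\notin\{1,\dots,n\}$.

\subsection{Complexes with arbitrary dimensions}

\begin{lemma}\label{lem:exchange}
Suppose that $\vec r$ maximizes $E$, and that $r_{j-1},r_j,r_{j+1},r_{j+2}$ are all positive. Then $\beta_{j-1}>\beta_j$ and $\beta_{j+1}>\beta_j$.
\end{lemma}

\begin{proof}
We construct two feasible vectors $\vec r^{\,+}$ and $\vec r^{\,-}$ with
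\[
r_j^\pm=r_j\pm1,\qquad r_{j+1}^\pm=r_{j+1}\mp1,
\]
so that $\beta_j$ is unchanged. The only other ranks that may change are $r_{j-1}$ and $r_{j+2}$. Write $\partial e_i=e_i^++e_i^--2e_i$. Since $\beta_j$ is fixed, the terms $e_i$ with $i\le j$ depend only on $r_1,\dots,r_j$. We choose $r_{j-1}^\pm$ so that $\beta_0,\dots,\beta_{j-1}$ stay nonnegative and
\begin{equation}\label{eq:second}
\sum_{i\le j}\partial e_i\ge0,\quad\text{with strict inequality if }\beta_{j-1}\le\beta_j.
\end{equation}
Note that $e_j\ge r_j(r_j+\beta_j)$, with equality if $\beta_{j-1}\le\beta_j$. So in that case $\partial e_j\ge2$, whatever choice we make.

\smallskip
{\bf Case 1}: $\beta_{j-1}>0$. Leave $r_{j-1}$ unchanged. By \eqref{eq:terms}, $e_{j-1}$ is a convex function of $r_j$. So is $e_j$, which is the maximum of $r_j(a_{j-1}-r_{j-1})$ and $r_j(r_j+\beta_j)$. The earlier terms do not change.

\smallskip
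{\bf Case 2}: $\beta_{j-1}=0<\beta_{j-2}$. Put $r_{j-1}^\pm=r_{j-1}\mp1$. Then $\beta_{j-1}$ stays zero, so $e_{j-1}=r_{j-1}(a_{j-2}-r_{j-2})$ is linear in $r_{j-1}$. The term $e_{j-2}$ is convex in $r_{j-1}$, and the earlier terms do not change.

\smallskip
{\bf Case 3}: $\beta_{j-1}=\beta_{j-2}=0$. Put $r^+_{j-1}=r_{j-1}-1$ and $r^-_{j-1}=r_{j-1}$. Then $e_{j-1}^\pm=r_{j-1}(r_{j-1}\mp1)$, so $\partial e_{j-1}=0$. In neither vector does $\beta_{j-2}$ decrease, so $\partial e_{j-2}\ge0$. The earlier terms do not change.

\smallskip
This proves \eqref{eq:second}. Choose $r_{j+2}^\pm$ by the mirror image of this rule, with the two signs exchanged. Then $\sum_{i>j}\partial e_i\ge0$, with strict inequality if $\beta_{j+1}\le\beta_j$. Both new vectors are feasible, so maximality gives $\sum_i\partial e_i\le0$. Hence neither inequality is strict.
\end{proof}

\begin{theorem}\label{thm:five}
For every $\vec a$, with high probability at least one of any five consecutive boundary maps is zero. The statement is false with four in place of five.
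\end{theorem}

\begin{proof}
With high probability $\vec r$ maximizes $E$. If $r_{j-1},\dots,r_{j+3}$ were all positive, Lemma \ref{lem:exchange} at $j$ and at $j+1$ would give $\beta_{j+1}>\beta_j>\beta_{j+1}$.

For the second statement take $\vec a=(1,6,2,6,1)$. For every feasible $\vec r$, the Betti numbers in odd degrees are at least $3$ and those in even degrees are at most $2$. So $L=0$ and
\[
E=6(r_1+r_2+r_3+r_4)-2r_1r_2-2r_3r_4.
\]
This is strictly increasing in $r_1$ and $r_4$, and it equals $12+4(r_2+r_3)$ when $r_1=r_4=1$. Since $r_2+r_3\le2$, the vector $(1,1,1,1)$ is dominant.
\end{proof}

\begin{theorem}\label{thm:exact}
Unless $\vec a$ is a concatenation of blocks of the forms $(0)$, $(m,m)$ and $(m,2m,m)$, where $m$ may vary from block to block, with high probability some Betti number is positive.
\end{theorem}

\begin{proof}
Suppose that a vector $\vec r$ with all $\beta_j=0$ maximizes $E$. Lowering a positive rank $r_i$ by one changes $E$ by $r_{i-1}-r_i+r_{i+1}$. So $r_i\ge r_{i-1}+r_{i+1}$ whenever $r_i>0$. If $r_i$ and $r_{i+1}$ are both positive, it follows that $r_i=r_{i+1}$ and $r_{i-1}=r_{i+2}=0$. Thus each maximal run of positive ranks has the form $(m)$ or $(m,m)$. Since $a_j=r_j+r_{j+1}$, the vector $\vec a$ is a concatenation of the stated blocks.
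\end{proof}

\subsection{Complexes of length 2}

Transposing a complex reverses $\vec a$, so we may assume $a_0\ge a_2$. Over $\R$, both maps almost surely have full rank once $a_1\ge a_0+a_2$ \cite[Theorem 3.2]{AK26}. Over $\Z$ the transition is at $a_1=2a_0$.

\begin{theorem}\label{thm:length2}
Let $n=2$, $a_0\ge a_2\ge1$ and $a_1\ge1$. A feasible vector $(r_1,r_2)$ has positive limiting probability if and only if
\[
\begin{cases}
(r_1,r_2)=(a_0,a_2), &\text{when }a_1>2a_0,\\
r_1=a_0, &\text{when }a_1=2a_0\text{ and }a_0>a_2,\\
\max(r_1,r_2)=a_0\text{ and }r_1r_2>0, &\text{when }a_1=2a_0\text{ and }a_0=a_2,\\
(r_1,r_2)=(\min(a_0,a_1),0), &\text{when }a_1<2a_0\text{ and }a_0>a_2,\\
\beta_0\beta_1\beta_2=0, &\text{when }a_1<2a_0\text{ and }a_0=a_2.
\end{cases}
\]
\end{theorem}

\begin{proof}
We have $E=r_1\max(a_0,a_1-r_2)+r_2\max(a_1-r_1,a_2)$.

First let $a_1\ge2a_0$. The feasible region is the rectangle $[0,a_0]\times[0,a_2]$, and on it $E=a_1(r_1+r_2)-2r_1r_2$. If $a_1>2a_0$, this is strictly increasing in both ranks. If $a_1=2a_0$, it equals $2a_0^2-2(a_0-r_1)(a_0-r_2)$, which is maximal exactly when $\max(r_1,r_2)=a_0$. The vector $(a_0,r_2)$ has Betti numbers $(0,a_0-r_2,a_2-r_2)$. So it has $L=1$ if $a_0=a_2$ and $r_2>0$, and $L=0$ otherwise. Using symmetry when $a_0=a_2$, we obtain the first three cases.

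Now let $a_1<2a_0$. The vector $(\min(a_0,a_1),0)$ has $E=a_0a_1$. We show that this is the maximum, and find where it is attained.

If $\beta_1\le\beta_0$, then
\[
a_0a_1-E=\min\bigl\{(a_0-r_2)(a_1-r_1),\ a_0(a_1-r_1)-a_2r_2\bigr\}\ge0.
\]
For $a_0>a_2$, equality holds exactly when $r_1=a_1$. For $a_0=a_2$, it holds exactly when $\beta_1\beta_2=0$. Since $\beta_1\le\beta_0$, this is the same as $\beta_0\beta_1\beta_2=0$.

If $\beta_1>\beta_0$, then $r_2<a_1-a_0<a_0$. For such $r_2$, the function $E$ is convex in $r_1\in[0,a_0]$. Its values at the two endpoints are
\[
r_2a_1<a_0a_1\qquad\text{and}\qquad a_0a_1-r_2\min(2a_0-a_1,\ a_0-a_2).
\]
So $E\le a_0a_1$, with equality exactly when $r_1=a_0$ and either $r_2=0$ or $a_0=a_2$. For $a_0=a_2$ we have $\beta_1,\beta_2>0$ here, so the condition is again $\beta_0\beta_1\beta_2=0$.

This settles the fourth case. In the fifth, suppose that a maximizer has $L>0$. Since one of its Betti numbers vanishes, the definition of $L$ forces $\beta_0-\beta_1+\beta_2=0$. This is impossible, because $a_0-a_1+a_2>0$. So all the maximizers are dominant.
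\end{proof}

\subsection{Complexes with equal dimensions}

\begin{theorem}\label{thm:equal}
Let $n\ge1$, and let $a_i=m\ge1$ for every $i$. If $n$ is odd, then with high probability all Betti numbers vanish. If $n$ is even, a vector of Betti numbers has positive limiting probability if and only if, for some $0\le l<n/2$, we have $\beta_{2l}+\beta_{2l+2}=m$ and all other Betti numbers are zero.
\end{theorem}

\begin{proof}
By \eqref{eq:terms}, $e_i=r_i(m-\min(r_{i-1},r_{i+1}))$. So $E\le m\sum r_i$, with equality exactly when no three consecutive ranks are positive.

Let $n$ be odd. We have $2\sum r_i=(n+1)m-\sum\beta_j$. So $E\le(n+1)m^2/2$, and equality requires all Betti numbers to vanish. It is attained at $\vec r=(m,0,m,\dots,0,m)$.

Let $n$ be even. Grouping the ranks in pairs gives $\sum r_i=nm/2-\sum_{j\text{ odd}}\beta_j$. So $E\le nm^2/2$, with equality exactly when the odd Betti numbers vanish and no three consecutive ranks are positive. When the odd Betti numbers vanish, the even ones can be any nonnegative integers with sum $m$, and
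\[
r_{2j}=\beta_0+\beta_2+\dots+\beta_{2j-2},\qquad r_{2j+1}=\beta_{2j+2}+\beta_{2j+4}+\dots+\beta_n.
\]
Let $2l$ and $2l'$ be the first and last degrees with a positive Betti number. For $1\le i\le n$, the rank $r_i$ is positive exactly when $i$ is even and at least $2l+2$, or $i$ is odd and at most $2l'-1$. So three consecutive ranks are positive exactly when $l'\ge l+2$. The maximizers of $E$ are therefore the vectors in the statement.

It remains to check that they all have $L=0$. The set $I$ is empty because the odd Betti numbers vanish. Two consecutive ranks $r_j,r_{j+1}$ are positive only if $l'=l+1$ and $j=2l+1$. Then $u_j=\beta_{2l}>0$, so $W$ is empty too.
\end{proof}

In the even case, every nonzero map has $r_i+u_i=m$. So by Theorem \ref{thm:torsion}, if $\beta_{2l}=b$ and $\beta_{2l+2}=m-b$ with $0<b<m$, the torsion subgroups of $H_{2l}$ and $H_{2l+1}$ are asymptotically independent, with laws $\mu_{m-b,b}$ and $\mu_{b,m-b}$.

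\section{Questions}

\begin{itemize}
\item We have kept the dimensions fixed while $T\to\infty$. For a single matrix, Cohen--Lenstra laws also hold when the entries have a fixed distribution and the dimensions grow \cite{NW22,Woo19}. What happens to chain complexes in that regime, or when $T$ grows with the dimensions?

\item The constant in Theorem \ref{thm:count} is defined through an integral against $\nu^\infty$. Evaluating it would give the limiting probabilities when there are several dominant rank vectors. Is there a convenient closed form for the Euclidean norm?

\item When $u_i=0$, Theorem \ref{thm:torsion} describes $G_i$ at any finite set of primes. Can one control all primes at once, and so find the limiting probability that $G_i$ is cyclic?

\item Theorem \ref{thm:exact} gives a necessary condition for the Betti numbers to vanish with positive limiting probability. Which concatenations of the three kinds of blocks actually have this property?
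\end{itemize}

\end{document}
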